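# Oracle inequalities relative to estimators trained on the full sample, with the optimal remainder for every convex class of bounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for cross-validation compare the selected estimator with candidates trained on part of the data. We compare with $K$ arbitrary, possibly unstable, candidates trained on all $n$ observations. The method replaces held-out outcomes by outcomes simulated from a pilot estimate. For nonnegative exp-concave losses it gives leading constant one, with a remainder governed by the chi-square risk of the pilot.

For every convex class of densities or conditional densities bounded away from zero and infinity, under Kullback–Leibler risk, we show that the optimal remainder has order
$$\min\{\varepsilon_n^2,\ \varepsilon_n\log K/\sqrt n\},$$
where $\varepsilon_n^2$ is the minimax rate of the class.

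For such bounded densities and a known covariate distribution, a suitably tuned hold-out version is asymptotically as good as the oracle that picks the best full-sample estimator for each data set. This needs only that the oracle risk $r$ satisfies $r(\lfloor n/4\rfloor)=O(r(n))$ and $nr(n)/\log^2K\to\infty$. The second condition is sharp. If the densities may vanish, a remainder of order $n^{-1/2}$ can be unavoidable, whatever the leading constant.

## 1 Stating the selection problem

### 1.1 The full-sample benchmarks.

Let $O_1,\dots,O_n$ be independent copies of $O=(W,Y)\sim P_0$, and let $Q$ be the law of the covariate $W$, which may be constant. All spaces are standard Borel and all maps are measurable. Throughout, $n\ge4$ and $K\ge2$.

Let $L(O,\psi)$ be a loss function whose risk has a finite minimum at $\psi_0$, and put
$$L^*(O,\psi)=L(O,\psi)-L(O,\psi_0),\qquad d(\psi)=\int L^*(o,\psi)\,dP_0(o).$$
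A *library* consists of $K$ arbitrary maps $\psi_1,\dots,\psi_K$ from samples to parameter values. We consider two benchmarks:
$$\bar r(n)=\min_k E\,d(\psi_k(O_1,\dots,O_n)),\qquad r(n)=E\min_k d(\psi_k(O_1,\dots,O_n)).$$
The second belongs to an oracle that chooses after seeing the data, so $r(n)\le\bar r(n)$.

Van der Laan and Dudoit (2003) treat cross-validation with validation proportion $p$. For quadratic losses with known nuisance parameter, they bound its risk by
$$(1+2\delta)\,r(n(1-p))+O\big(\log K/(np)\big).$$
To reach $r(n)$, their Theorems 7 and 9 assume that $r(n(1-p))/r(n)\to1$. This assumption does not follow from rates of convergence, and Section 4.2 shows that no procedure can dispense with it in general. We ask what can be achieved without it.

### 1.2 Assumptions and main example.

Each result uses some of the following assumptions.

**A1.** The loss has the form $L(O,\psi)=\ell(O,\psi(W))\in[0,\infty]$, where $\psi(w)$ lies in a convex set of actions. For some $\eta>0$, the map $u\mapsto e^{-\eta\ell(o,u)}$ is concave for every $o$.

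**A2.** $|L^*(O,\psi)|\le M_1$ for all $\psi$.

**A3.** $\int L^*(o,\psi)^2\,dP_0(o)\le M_2\,d(\psi)$ for all $\psi$.

For a conditional distribution $G(\cdot\mid w)$ of the outcome, let $g=dG(\cdot\mid w)/dP_0(\cdot\mid w)$ and
$$\chi^2(G)=\int(g-1)^2\,dP_0.$$
This is infinite if absolute continuity fails.

**A4.** Each $\psi$ determines a conditional distribution $G_\psi$ with $\chi^2(G_\psi)\le M_3\,d(\psi)$.

**Example 1 (Bounded conditional densities).** Fix $0<b<1$ and a probability measure $\nu$ on the outcome space. Let $\Psi_b$ be the set of conditional $\nu$-densities with $b\le\psi(y\mid w)\le1/b$, and suppose that the true one, $\psi_0$, belongs to $\Psi_b$. Take $L(O,\psi)=-\log(b\,\psi(Y\mid W))$, so that $d$ is the Kullback–Leibler divergence.

Let $\|\cdot\|$ be the norm of $L^2(Q\otimes\nu)$. Taylor's formula for $x\log x$ and the mean value theorem for $\log x$ give
$$\frac b2\|\psi-\psi_0\|^2\le d(\psi)\le\frac1{2b}\|\psi-\psi_0\|^2,\qquad \int L^{*2}\,dP_0\le\frac1{b^3}\|\psi-\psi_0\|^2. \tag{1}$$
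Also $\chi^2(G_\psi)\le\|\psi-\psi_0\|^2/b$. Hence A1–A4 hold, with $\eta=1$ and other constants depending only on $b$.

The four assumptions also hold, with $\eta=1/2$, for binary regression under squared error when all regression functions lie in $[b,1-b]$.

### 1.3 Overview of results.

- Theorem 1 gives weights for the candidates fitted to the actual full sample. Under A1, the combination has risk at most $\bar r(n)$ plus a remainder of order $(\sqrt{\chi/n}+1/n)\log K$. Here $\chi$ is the chi-square risk of any pilot computed from half of the data. The law $Q$ may be unknown.
- Theorem 2 treats the smaller benchmark $r(n)$, under A2 and A3 and for known $Q$. Under A4 the library supplies its own pilot. Corollary 1 then replaces the assumption $r(n(1-p))/r(n)\to1$ by conditions on rates alone.
- Theorem 3 determines the optimal remainder, up to constants depending on $b$, for every convex subset of $\Psi_b$ and all $n$ and $K$.
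- Theorem 4 shows that the lower bound on the densities cannot be dropped.

### 1.4 Earlier work.

For fixed candidates the optimal remainder is $\log K/n$ (Tsybakov, 2003). The full-sample results that we know for data-dependent candidates restrict the library. Leung and Barron (2006), Dalalyan and Salmon (2012) and Bellec (2018) treat projection or affine estimators in fixed-design regression. Bellec and Zhang (2021) treat Lipschitz estimators. Lecué and Mitchell (2012) analyse the refitted cross-validation selector under a stability condition.

Hiding draws from an estimated distribution among real observations is the shuffling method of sample amplification (Axelrod et al., 2020, 2024). Our Lemma 1 and the likelihood ratio calculation in Theorem 2 are versions of their argument. The underlying comparison of experiments goes back to Le Cam (1974).

Theorem 1 uses exponential weights (Vovk, 1990) and, in one version, the fixed-share update of Herbster and Warmuth (1998). Progressive mixtures (Yang, 2000; Catoni, 2004) apply such weights along growing training samples. We apply them along a Markov chain of samples of constant size, and use the accuracy of only one step of the chain.

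Local entropy as a description of minimax rates is due to Le Cam (1973) and Birgé (1983); for convex classes see Shrotriya and Neykov (2022). Our lower bound uses random binning (Cover, 1975) and, as in Strassen (1962), the variance of an information density.

## 2 Finite sample result for the padded aggregate

### 2.1 Padding a sample.

A *pilot* $G_j$ is a conditional distribution of $Y$ given $W$, computed from $j$ observations. Let $\chi_j=E\chi^2(G_j)$. Fix probabilities $p_0,\dots,p_n$. Pilots are needed only where $p_j>0$. Put
$$\Delta^2=\sum_{j:\,p_j>0}p_j^2\chi_j,$$
and assume that this is finite.

The best choice, $p_j\propto1/\chi_j$, gives $\Delta^{-2}=\sum_j1/\chi_j$. A single pilot with risk $\chi$, computed from the first $h$ observations, can serve for all $j\ge h$. Uniform probabilities on $\{h,\dots,n\}$ then give
$$\Delta^2=\chi/(n-h+1). \tag{2}$$

A *state* is a vector $x=(o_1,\dots,o_n,w)$, consisting of a sample and a covariate at which to predict. Define a random sample $\mathrm{Pad}(x)$ of size $n+1$ as follows.

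1. Draw $J$ with probabilities $p_j$.
2. Compute $G_J$ from $o_1,\dots,o_J$, and draw $y$ from $G_J(\cdot\mid w)$.
3. In the list $(o_1,\dots,o_n,(w,y))$, exchange entries $J+1$ and $n+1$.

For a sample $z$ of size $n+1$, let $z^-$ be the state obtained by deleting its last outcome.

**Lemma 1.** Let $Z\sim P_0^{n+1}$. The law of $\mathrm{Pad}(Z^-)$ has a density $\Lambda$ with respect to $P_0^{n+1}$, and $E(\Lambda(Z)-1)^2=\Delta^2$.

**Proof.** Condition on $J=j$. The first $j$ entries are independent with law $P_0$. Given them, the next entry has law $Q\otimes G_j$. The remaining entries have law $P_0$ and are independent of each other and of the earlier entries. Hence
$$\Lambda(z)=\sum_jp_j\,g_j(z_{j+1}),$$
where $g_j$ is the density ratio of the pilot computed from $z_1,\dots,z_j$. The variables $g_j(Z_{j+1})-1$ are martingale differences with second moments $\chi_j$. ∎

### 2.2 The estimator.

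Write $\ell_k(z)=L(z_{n+1},\psi_k(z_1,\dots,z_n))$, and let $\mathcal R$ be a map from the $K$-simplex to itself. We define random weight vectors $q^t(x)$ recursively, with fresh randomization at each step. Let $q^0(x)$ be uniform, and set
$$v^t_k(z)=\frac{q^t_k(z^-)\,e^{-\eta\ell_k(z)}}{\sum_iq^t_i(z^-)\,e^{-\eta\ell_i(z)}},\qquad q^{t+1}(x)=\mathcal R\big(v^t(\mathrm{Pad}(x))\big).$$
If the denominator vanishes, take $v^t(z)=q^t(z^-)$. Every fit in this recursion uses exactly $n$ observations.

Let $\bar q(x)$ be the expectation of $n^{-1}\sum_{t=0}^{n-1}q^t(x)$ over the randomization. The *padded aggregate* is
$$\hat\psi(w)=\sum_k\bar q_k(O_1,\dots,O_n,w)\,\psi_k(O_1,\dots,O_n)(w).$$

We use two choices of $\mathcal R$.

**(a)** Fix $a>0$. For $c\ge0$, let $u_k\in[0,\infty]$ solve
$$u_k+au_k^2=-\log v_k+c. \tag{3}$$
The sum $\sum_ke^{-u_k}$ is at least one at $c=0$, and decreases continuously and strictly to zero. Choose $c$ to make it equal to one, and put $\mathcal R(v)_k=e^{-u_k}$.

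**(b)** Put $\mathcal R(v)_k=(nv_k+1/K)/(n+1)$. This needs no tuning.

### 2.3 Exp-concave loss function.

**Theorem 1.**

**Assumptions.** A1 holds and $\Delta<\infty$.

**Finite Sample Result.** Let $\bar\Delta>0$ be an upper bound for $\Delta$. With choice (a) and $a=\bar\Delta/(2+2\log K)$,
$$E\,d(\hat\psi)\le\bar r(n)+\frac1\eta\Big\{\bar\Delta(1+\log K)+\frac{\log K}n\Big\}. \tag{4}$$
With choice (b),
$$E\,d(\hat\psi)\le\bar r(n)+\frac1\eta\Big\{\frac\Delta2\log\big((n+1)K\big)+\frac{1+\log K}n\Big\}. \tag{5}$$

**Proof.** Let $Z\sim P_0^{n+1}$, and fix a candidate $k$ with finite risk. Let $\ell^{(t)}(Z)$ be the loss at $Z_{n+1}$ of the combination of the fits $\psi_i(Z_1,\dots,Z_n)$ with weights $q^t(Z^-)$. Put
$$\Phi_t=E[-\log q_k^t(Z^-)],\qquad D_t=E[\ell^{(t)}(Z)-\ell_k(Z)].$$
Thus $\Phi_0=\log K$ and $\Phi_t\ge0$. Suppose that $\Phi_t<\infty$. By A1, the denominator of $v^t(Z)$ is at most $e^{-\eta\ell^{(t)}(Z)}$. Therefore
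$$0\le E[-\log v_k^t(Z)]\le\Phi_t-\eta D_t<\infty. \tag{6}$$
Let $U=-\log\mathcal R(v^t(Z))_k$. Lemma 1 and the recursion give
$$\Phi_{t+1}=E[\Lambda(Z)U]. \tag{7}$$

Consider choice (a), and write $q=\mathcal R(v)$. By (3) and Jensen's inequality,
$$1=\sum_iv_i=e^c\sum_iq_ie^{-au_i^2}\ge\exp\Big(c-a\sum_iq_i\log^2(1/q_i)\Big).$$
The function $(1+\log x)^2$ is concave on $[1,\infty)$, so the last sum is at most $(1+\log K)^2$. Hence $c\le a(1+\log K)^2$. Since
$$\Lambda U\le U+aU^2+\frac{(\Lambda-1)^2}{4a},$$
equations (3), (6) and (7) yield
$$\Phi_{t+1}\le\Phi_t-\eta D_t+a(1+\log K)^2+\frac{\Delta^2}{4a}\le\Phi_t-\eta D_t+\bar\Delta(1+\log K).$$

For choice (b), we have $U\le-\log v_k^t(Z)+1/n$ and $0\le U\le\log((n+1)K)$. Since $E\Lambda=1$, the Cauchy–Schwarz inequality gives
$$E[(\Lambda-1)U]\le\Delta\sqrt{\mathrm{Var}\,U}\le\frac\Delta2\log((n+1)K).$$
Hence
$$\Phi_{t+1}\le\Phi_t-\eta D_t+\frac1n+\frac\Delta2\log((n+1)K).$$

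In both cases all $\Phi_t$ are finite by induction. Sum over $t=0,\dots,n-1$ and divide by $n\eta$. Assumption A1 makes the loss convex in the action, so the risk of $\hat\psi$ exceeds that of candidate $k$ by at most $n^{-1}\sum_tD_t$. ∎

The proof gives the same bounds for a single draw of $q^t$ with $t$ uniform. Such a draw takes fewer than $n$ refits of the library for each covariate value $w$.

## 3 Finite sample result for the padded cross-validation selector

We first record the usual hold-out bound.

**Lemma 2.** Assume A2 and A3. Let $M=M_1+M_2$ and $0<\delta\le1/2$, and let $P_m$ be the empirical distribution of $m$ observations. For fixed $\psi$, with probability at least $1-2e^{-x}$,
$$|P_mL^*(\cdot,\psi)-d(\psi)|\le\delta\,d(\psi)+\frac{Mx}{\delta m}. \tag{8}$$
Consequently, the empirical risk minimizer $\tilde\psi$ over a fixed set $F$ of at most $N$ parameter values satisfies
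$$d(\tilde\psi)\le(1+4\delta)\min_{\psi\in F}d(\psi)+\frac{4M(\log(2N)+\xi)}{\delta m}, \tag{9}$$
where $\xi\ge0$ and $P(\xi>x)\le e^{-x}$.

**Proof.** Bernstein's inequality bounds the left side of (8) by $\sqrt{2M_2d(\psi)x/m}+2M_1x/(3m)$, which is at most the right side. For (9), apply (8) at level $x+\log(2N)$ to each element of $F$, and use $(1+\delta)/(1-\delta)\le1+4\delta$. ∎

### 3.1 Quadratic loss function.

Suppose that $Q$ is known, as it is when there are no covariates. From the first $h$ observations compute an estimate $\bar\psi$ and a pilot $G$. Fix $1\le m\le n-h$ and proceed as follows.

1. Among the last $n-h$ positions, form $m$ disjoint blocks of size $B=\lfloor(n-h)/m\rfloor$.
2. In each block choose one position uniformly. Move its observation to the validation sample, and fill the position with a draw from $Q\otimes G$.
3. Fit the library to this padded sample of size $n$.
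4. Let $\hat\psi$ minimize the validation risk among these $K$ fits and $\bar\psi$.

The selected fit is returned as it is, without refitting.

**Theorem 2.**

**Assumptions.** A2 and A3 hold, and $Q$ is known.

**Finite Sample Result.** For $0<\delta\le1/2$,
$$E\,d(\hat\psi)\le(1+7\delta)\,r(n)+\frac{3m^2}{\delta(n-h)}E\big[\chi^2(G)\,d(\bar\psi)\big]+\frac{4M(1+\log(2K+2))}{\delta m}.$$

**Proof.** Condition on the first $h$ observations, and write $\chi=\chi^2(G)$ and $\bar d=d(\bar\psi)$. For a sample $z$ of size $n$, let
$$D(z)=\min\{\bar d,\ \min_kd(\psi_k(z))\}.$$
Let $Z$ be the original sample and $\tilde Z$ the padded sample. Put $x=2m^2\chi/(n-h)$. We claim that, conditionally,
$$ED(\tilde Z)\le(1+\delta)\,ED(Z)+\frac{x\bar d}{2\delta}. \tag{10}$$

If $x>1$, this follows from $D\le\bar d$. Otherwise the law of $\tilde Z$ has density
$$\Lambda(z)=\prod_{\text{blocks }I}\ \frac1B\sum_{i\in I}g(z_i)$$
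with respect to the law of $Z$. The factors are independent, with mean one and variance $\chi/B$. Since $B\ge(n-h)/(2m)$,
$$E(\Lambda(Z)-1)^2=(1+\chi/B)^m-1\le e^x-1\le2x.$$
Using $D^2\le\bar dD$, we obtain
$$E[(\Lambda(Z)-1)D(Z)]\le\sqrt{2x\bar d\,ED(Z)}\le\delta\,ED(Z)+\frac{x\bar d}{2\delta}.$$
This proves (10).

The validation observations have joint law $P_0^m$ and are independent of $\tilde Z$. So (9) applies given $\tilde Z$, with $N=K+1$ and minimum $D(\tilde Z)$. Take expectations and use (10). Finally, $ED(Z)\le r(n)$ unconditionally, and $(1+4\delta)(1+\delta)\le1+7\delta$. ∎

### 3.2 Asymptotic equivalence with the full-sample oracle.

Under A4 the library provides its own pilot. Let $s=\lfloor n/4\rfloor$ and $h=3s$. Fit the library to each of the first two groups of $s$ observations. Let $\bar\psi$ be the best of these $2K$ fits on the third group, and take $G=G_{\bar\psi}$.

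**Corollary 1.**

**Assumptions.** A2–A4 hold. The library and $K$ may depend on $n$, while the constants in the assumptions stay fixed.

**Definitions.** Put $\rho_n=r(s)+\log K/n$. Below, $C$ depends only on the constants in the assumptions.

**Finite Sample Result.**

(i) If $Q$ is known, then for $m\le n/4$ and $0<\delta\le1/2$ the padded selector satisfies
$$E\,d(\hat\psi)\le(1+7\delta)\,r(n)+\frac C\delta\Big\{\frac{m^2\rho_n^2}n+\frac{\log K}m\Big\}.$$

(ii) If A1 holds, with $Q$ possibly unknown, the padded aggregate with choice (b) satisfies
$$E\,d(\hat\psi)\le\bar r(n)+C\log(nK)\sqrt{\rho_n/n}.$$

**Asymptotic Implication.** In case (i), suppose that
$$r(s)=O(r(n))\qquad\text{and}\qquad nr(n)/\log^2K\to\infty. \tag{11}$$
Then there are sequences $m$ with $\log K/r(n)\ll m\ll\sqrt{n/r(n)}$. For each of them,
$$\limsup_{n\to\infty}\ E\,d(\hat\psi)/r(n)\le1.$$
In case (ii), $\limsup E\,d(\hat\psi)/\bar r(n)\le1$ whenever $\rho_n\log^2(nK)=o(n\bar r(n)^2)$.

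**Proof.** Let $D'$ and $D''$ be the smallest values of $d$ among the fits to the first and second groups. They are independent with mean $r(s)$, so
$$E\min(D',D'')^2\le E[D'D'']=r(s)^2.$$
By (9), $E\,d(\bar\psi)^2\le C\rho_n^2$. Assumption A4 now gives $E[\chi^2(G)d(\bar\psi)]\le C\rho_n^2$ and $E\chi^2(G)\le C\rho_n$. Part (i) follows from Theorem 2, and part (ii) from (2) and (5).

Under (11) we have $\rho_n=O(r(n))$. For $m$ in the stated range, $m=o(n)$ and both terms in braces in (i) are $o(r(n))$. Let $n\to\infty$ and then $\delta\to0$. The last assertion is immediate from (ii). ∎

For instance, let $K$ grow polynomially, and let $\bar r(s)$ and $\bar r(n)$ have order $n^{-\gamma}$ for some $0<\gamma<1$. Then (ii) gives the limit with no tuning and no further condition on the library.

## 4 The optimal remainder for a convex parameter space

### 4.1 Finite sample result.

We work in Example 1 with a fixed $Q$. Let $\Psi\subset\Psi_b$ be convex, with at least two distinct elements. The smallest remainder that can be guaranteed on $\Psi$ is
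$$\mathrm{Rem}_n(\Psi,K)=\sup_{\psi_1,\dots,\psi_K}\ \inf_{\hat\psi}\ \sup_{\psi_0\in\Psi}\big\{E\,d(\hat\psi)-\bar r(n)\big\}.$$
The candidates take values in $\Psi_b$. The estimator $\hat\psi$ may be randomized and may depend on the library in any way.

Let $N(\varepsilon)$ be the supremum of the sizes of subsets of $\Psi$ whose pairwise distances all lie in $[\varepsilon,8\varepsilon]$. Shrinking such a set towards a point of $\Psi$ shows that $N$ is nonincreasing. Define
$$\varepsilon_n=\sup\{\varepsilon>0:\ \log N(\varepsilon)\ge n\varepsilon^2\}.$$

**Theorem 3.**

**Assumptions.** $\Psi$ is a convex subset of $\Psi_b$ as above, and $d$ is the Kullback–Leibler divergence.

**Finite Sample Result.** There are $c,C>0$, depending only on $b$, such that for all $n\ge4$ and $K\ge2$,
$$c\min\Big\{\varepsilon_n^2,\ \frac{\varepsilon_n\log K}{\sqrt n}\Big\}\le\mathrm{Rem}_n(\Psi,K)\le C\min\Big\{\varepsilon_n^2,\ \frac{\varepsilon_n\log K}{\sqrt n}\Big\}.$$
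The lower bound holds for a library with values in $\Psi$.

**Asymptotic Implication.** The minimax risk over $\Psi$ has order $\varepsilon_n^2$. The optimal remainder is negligible in comparison if and only if $\log^2K=o(n\varepsilon_n^2)$.

**Proof of the upper bound.** We first construct an estimator $\bar\psi\in\Psi$, based on $s=\lfloor n/4\rfloor$ observations, with
$$\sup_{\psi_0\in\Psi}E\,d(\bar\psi)\le C\varepsilon_n^2. \tag{12}$$
By convexity, $N(t)\ge2$ for $t<\operatorname{diam}\Psi$. Thus
$$\varepsilon_n\ge\min\{\operatorname{diam}\Psi,\ \sqrt{(\log2)/n}\}.$$
If $4n\varepsilon_n^2<1$, it follows that $\operatorname{diam}\Psi\le\varepsilon_n$, and any fixed element satisfies (12).

Otherwise put $\varepsilon=2\varepsilon_n$, so that $n\varepsilon^2\ge1$ and $\log N(t)\le n\varepsilon^2$ for $t\ge\varepsilon$. Let $F$ be a maximal $\varepsilon$-separated subset of $\Psi$. For $t\ge\varepsilon$, a subset of $\Psi$ of diameter at most $8t$ is covered by $N(t)$ sets of diameter at most $2t$. By iteration, at most $e^{(i+1)n\varepsilon^2}$ points of $F$ lie within $4^{i+1}\varepsilon$ of $\psi_0$. In particular $F$ is finite. Let $\bar\psi$ be the ε-net estimator, that is, the empirical risk minimizer over $F$.

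For $\psi\in F$, let $i(\psi)$ be the least $i\ge0$ with $\|\psi-\psi_0\|\le4^{i+1}\varepsilon$. Then $i(\psi)\le\|\psi-\psi_0\|/\varepsilon$. Apply (8) to each $\psi\in F$, with $\delta=1/2$ and level $x+(i(\psi)+1)(n\varepsilon^2+1)$. All these inequalities hold with probability at least $1-2e^{-x}$.

On that event, compare $\bar\psi$ with a point of $F$ within $\varepsilon$ of $\psi_0$, and use (1). This gives
$$\|\bar\psi-\psi_0\|^2\le C\big(\varepsilon^2+\varepsilon\|\bar\psi-\psi_0\|+x/n\big).$$
Solving this inequality and integrating over $x$ proves (12).

Since $\bar r(n)\ge0$, the estimator $\bar\psi$ itself has remainder at most $C\varepsilon_n^2$. This suffices if $n\varepsilon_n^2\le1$. Otherwise we may also use $G_{\bar\psi}$ as the pilot. By (2), (12) and A4, $\Delta\le C\varepsilon_n/\sqrt n$. Then (4) gives remainder at most $C\varepsilon_n\log K/\sqrt n$.

**Proof of the lower bound.** We construct a Bayes problem whose risk falls by order $\varepsilon_n^2$ when about $\sqrt n\,\varepsilon_n$ further bits of side information are revealed. A library of size $K$ can supply $\lfloor\log_2K\rfloor$ of these bits.

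Put
$$\gamma=\frac{b^2}{2048},\qquad \varepsilon^2=\frac{\gamma b^3}{1024}\,\varepsilon_n^2,\qquad V=\frac{64n\varepsilon^2}{b^3}=\frac{\gamma n\varepsilon_n^2}{16}.$$
Since $\varepsilon<\varepsilon_n$, monotonicity of $N$ provides a finite set $S\subset\Psi$ with pairwise distances in $[\varepsilon,8\varepsilon]$ and $\log|S|\ge n\varepsilon_n^2$. By (1), the Kullback–Leibler divergence between the laws of the sample under any two elements of $S$ is at most $V$.

Under any prior on $S$, the Bayes estimator for $d$ is the posterior mean, which lies in $\Psi$. We may therefore use (1) to bound Bayes risks.

Suppose first that $n\varepsilon_n^2<4$. Take two elements of $S$, and let the library contain the two corresponding constant estimators. Then $\bar r(n)=0$ at both. By Pinsker's inequality the two laws of the sample are within $1/2$ in total variation. So the Bayes risk for the uniform prior on the pair is at least $b\varepsilon^2/32$, which suffices. From now on assume $n\varepsilon_n^2\ge4$.

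*Step 1: a prior whose posterior information is concentrated.* Let $\theta$ have prior $\pi$ on $S$, let the data be drawn with $\psi_0=\theta$, and put
$$\iota=-\log\pi(\theta\mid O_1,\dots,O_n).$$
Choose $\pi$ to maximize the conditional entropy $E\iota$, and call the maximum $H$. The mutual information between $\theta$ and the sample is at most $V$. So the uniform prior shows that $H\ge n\varepsilon_n^2-V$.

Write $f_\theta$ for the density of the sample and $f=\sum_\theta\pi_\theta f_\theta$. Then
$$E\iota=\int f\log f-\sum_\theta\int\pi_\theta f_\theta\log(\pi_\theta f_\theta).$$
Where $\pi_\theta>0$, the derivative of this expression in $\pi_\theta$ is $E[\iota\mid\theta]$. At the maximum these derivatives agree on the support of $\pi$. Hence $E[\iota\mid\theta]=H$ almost surely.

Let $\iota_i$ be defined like $\iota$ with $O_i$ omitted. Let $\psi^{(i)}$ be the posterior mean with $O_i$ omitted. Bayes' formula gives
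$$\iota-\iota_i=\log\frac{\psi^{(i)}(Y_i\mid W_i)}{\theta(Y_i\mid W_i)},\qquad\|\psi^{(i)}-\theta\|\le8\varepsilon.$$
By the Efron–Stein inequality and (1),
$$\mathrm{Var}(\iota\mid\theta)\le\sum_iE[(\iota-\iota_i)^2\mid\theta]\le V.$$
With $u=\sqrt{V/\gamma}=\sqrt n\,\varepsilon_n/4$, we conclude that
$$P(|\iota-H|>u)\le\gamma,\qquad H-u\ge\tfrac{13}{16}n\varepsilon_n^2>\log4. \tag{13}$$

*Step 2: revealing random bits.* Attach an independent sequence of fair bits to each element of $S$, independently of $\theta$ and the data. Let $R(j)$ be the Bayes risk for an estimator that sees the sample, the whole table of bits, and the first $j$ bits attached to $\theta$. Then $R$ is nonincreasing. Define
$$j_-=\lfloor\log_2(e^{H-u}/4)\rfloor\ge0,\qquad j_+=\lceil\log_2(e^{H+u}/\gamma)\rceil.$$
Thus $j_+-j_-\le C\sqrt n\,\varepsilon_n$.

Consider any rule for guessing $\theta$ from $j_-$ bits. Given the sample and the table, it has at most $2^{j_-}$ possible outputs. By (13), it is correct with probability at most
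$$\gamma+2^{j_-}e^{-(H-u)}\le\tfrac12.$$
Apply this to the element of $S$ nearest to the Bayes estimator. That estimator is then at distance at least $\varepsilon/2$ from $\theta$ with probability at least $1/2$. Hence
$$R(j_-)\ge b\varepsilon^2/16.$$

Next, list the elements of $S$ whose posterior probability given the sample is at least $e^{-(H+u)}$. The list has at most $e^{H+u}$ members, and it contains $\theta$ with probability at least $1-\gamma$. The probability that another member shares the first $j_+$ bits of $\theta$ is at most $\gamma$. So $j_+$ bits allow a guess in $S$ that is wrong with probability at most $2\gamma$. By (1),
$$R(j_+)\le2\gamma\cdot32\varepsilon^2/b=b\varepsilon^2/32.$$

Let $\kappa=\lfloor\log_2K\rfloor$. Move from $j_-$ in steps of $\kappa$ until $j_+$ is reached or passed. At some step,
$$R(j)-R(j+\kappa)\ge\frac{b\varepsilon^2/32}{\lceil(j_+-j_-)/\kappa\rceil}\ge c\min\Big\{\varepsilon_n^2,\ \frac{\varepsilon_n\log K}{\sqrt n}\Big\}. \tag{14}$$

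*Step 3: the library.* The left side of (14) is an average over the table and the first $j$ bits of $\theta$. Fix values of these for which the conditional difference is at least the average. Let $\pi'$ be the conditional law of $\theta$, and let $k(\theta)\in\{1,\dots,2^\kappa\}$ encode its next $\kappa$ bits.

Let $\psi_k$ be the posterior mean for the prior $\pi'$ conditioned on $k(\theta)=k$. For unused indices take a fixed element of $S$. This library is deterministic and takes values in $\Psi$.

For any estimator $\hat\psi$,
$$\sup_{\psi_0\in\Psi}\{E\,d(\hat\psi)-\bar r(n)\}\ge\sum_\theta\pi'_\theta\big\{E_\theta\,d(\hat\psi)-E_\theta\,d(\psi_{k(\theta)})\big\}.$$
The average of the first term is at least the conditional Bayes risk with $j$ bits. The average of the second equals the conditional Bayes risk with $j+\kappa$ bits. Now (14) proves the lower bound.

Taking $K$ large and using $\bar r(n)\ge0$ shows that the minimax risk is at least $c\varepsilon_n^2$. Together with (12), this gives the asymptotic implication. ∎

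### 4.2 Examples.

**Example 2 (Smooth densities).** Let $\Psi$ consist of the densities in $\Psi_b$ on $[0,1]^D$ that lie in a Hölder ball of smoothness $\alpha$, with the uniform density in its interior. The classical minimax rate gives $\varepsilon_n\asymp n^{-\alpha/(2\alpha+D)}$. Therefore
$$\mathrm{Rem}_n(\Psi,K)\asymp n^{-\frac{2\alpha}{2\alpha+D}}\min\big\{1,\ n^{-\frac D{4\alpha+2D}}\log K\big\}.$$
For fixed candidates, the remainder $\log K/n$ is negligible when $\log K=o(n^{D/(2\alpha+D)})$. For candidates trained on the full sample, the permissible order of $\log K$ is the square root of this.

**Example 3 (Sharpness of the second condition in (11)).** Consider densities on $[0,1]$ with $b=1/2$. Fix $A\ge1$ and suppose that $\rho=A\log^2K/n\le1/16$. Let
$$\Psi=\{\psi\in\Psi_b:\ \|\psi-1\|^2\le\rho\}.$$
This class contains $1+\sqrt\rho\,e_i$ for all Rademacher functions $e_i$, so $\sqrt\rho\le\varepsilon_n\le2\sqrt\rho$. Theorem 3 gives a library with values in $\Psi$ whose remainder is at least $c\rho/\sqrt A$, where we may take $c\le1$.

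Modify this library in two ways. At sample size $s$, let every candidate return the density $1$. At size $n$, let every candidate return $1+2\sqrt\rho\,e_1$ on the event $Y_1\le\lambda$, where $\lambda=c/(36\sqrt A)$.

For each $\psi_0\in\Psi$, the latter density has $d\in[\rho/4,9\rho]$, and the event has probability in $[\lambda/2,2\lambda]$. So $\bar r(n)$ increases by at most $c\rho/(2\sqrt A)$, and throughout $\Psi$,
$$r(s)\le\rho,\qquad\lambda\rho/8\le r(n)\le\bar r(n)\le9\rho.$$
Thus the first condition in (11) holds, and $nr(n)/\log^2K\ge c\sqrt A/288$. Nevertheless, every estimator satisfies
$$E\,d(\hat\psi)\ge\Big(1+\frac c{18\sqrt A}\Big)\,r(n)$$
at some $\psi_0\in\Psi$. Since $A$ is arbitrary, the divergence in (11) cannot be replaced by any fixed lower bound.

### 4.3 Asymptotic adaptivity.

Let $\Psi_1,\dots,\Psi_T$ be convex subsets of $\Psi_b$, with rates $\varepsilon_{n,1},\dots,\varepsilon_{n,T}$. Compute their estimators (12) from the first $s$ observations, and select among them on the next $s$. This is a hold-out version of the adaptive ε-net estimator of van der Laan and Dudoit (2003).

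Use it as the pilot, with choice (b). By (9), (12), (2) and (5), for every library with values in $\Psi_b$ and every $\psi_0\in\Psi_t$,
$$E\,d(\hat\psi)\le\bar r(n)+C\,\frac{\log(nK)}{\sqrt n}\Big(\varepsilon_{n,t}^2+\frac{\log(2T)}n\Big)^{1/2}.$$
Suppose that $\log n=O(\log K)$. Then this one procedure attains the order in Theorem 3 simultaneously on all the classes with $\max\{\log(2T),\log^2K\}\le n\varepsilon_{n,t}^2$.

## 5 Finite sample result for densities that may vanish

The chi-square distance to $P_0$ penalizes a pilot for producing outcomes that $P_0$ rarely produces. The next theorem shows that a pilot which is accurate only in Kullback–Leibler divergence is not enough.

**Theorem 4.**

**Assumptions.** $n\ge4$, $2\le K\le e^{\sqrt n/3}$, and $d$ is the Kullback–Leibler divergence.

**Finite Sample Result.** There is a finite family of densities bounded by $2$, on a finite probability space, with the following properties.

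(i) The constant density satisfies $d(1)\le n^{-1/2}$ throughout the family.

(ii) For some library of size $K$, we have $\bar r(n)\le4/(K\sqrt n)$ throughout the family.

(iii) Every estimator has risk at least $c/\sqrt n$ at some member, where $c>0$ is universal.

(iv) For every library of $K$ estimators with values in the densities bounded by $2$, the padded aggregate has remainder at most $(1+\log K)/\sqrt n+\log K/n$ throughout the family.

**Proof.** Put
$$\alpha=n^{-1/2},\qquad\tau=-\log(1-\alpha)\in[\alpha,2\alpha],\qquad\beta=\frac{1-\alpha}{2-\alpha}\ge\frac13.$$
Let $N=K\lceil e^{\tau n\beta}/K\rceil$. The assumption on $K$ gives $e^{\tau n\beta}\le N\le2e^{\tau n\beta}$.

The sample space is $\{*\}\cup\{0,1\}^N$. The measure $\nu$ gives mass $1/2$ to $*$, and otherwise makes the coordinates independent Bernoulli($\alpha$). Let $A_j$ be the event that coordinate $j$ equals one. The family consists of
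$$f_j=\frac{1-\mathbf 1_{A_j}}{1-\alpha/2},\qquad j=1,\dots,N.$$
Then $d(1)=-\log(1-\alpha/2)\le\alpha$, which is (i).

Call $j$ *compatible* if no observation lies in $A_j$. The true index is always compatible. The number $B$ of observations different from $*$ is Binomial$(n,\beta)$. Given $B$, the false indices are compatible independently, each with probability $e^{-\tau B}$.

Divide the indices into $K$ groups of equal size. Candidate $k$ returns $f_j$ if $j$ is the only compatible index in group $k$, and returns $1$ otherwise. By Hoeffding's lemma, the candidate for the true group has risk at most
$$\alpha\,\frac NK\,Ee^{-\tau B}\le\frac{2\alpha}K\,e^{n\tau^2/8}\le\frac{4\alpha}K.$$
This is (ii).

For (iii), use the uniform prior. The posterior is uniform on the compatible indices. With probability at least $3/4$ we have $B\le n\beta+\sqrt n$, and then $(N-1)e^{-\tau B}\ge e^{-2}/2$. So at least two indices are compatible with probability bounded below by a positive universal constant.

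For $i\ne j$ and any density $f$, the average of the divergences $\mathrm{KL}(f_i\|f)$ and $\mathrm{KL}(f_j\|f)$ is smallest at $f=(f_i+f_j)/2$. There it equals $\alpha\beta\log2$. Averaging over compatible pairs proves (iii).

For (iv), take every pilot to be the point mass at $*$. Since $P_0(*)\ge1/2$, its chi-square distance is at most one. So (2) with $h=0$ gives $\Delta\le n^{-1/2}$. The loss $-\log(\psi(Y)/2)$ satisfies A1 with $\eta=1$, and (4) applies. ∎

Fix any leading constant $C_0$ and any $K\ge\max\{2,8C_0/c\}$. For all large $n$, parts (ii) and (iii) show that every estimator satisfies
$$E\,d(\hat\psi)\ge C_0\,\bar r(n)+\frac c{2\sqrt n}$$
somewhere in the family. By (iv), this order is exact. For densities in $\Psi_b$, a pilot with the accuracy in (i) would instead give leading constant one and remainder $O(n^{-3/4})$.
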